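\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\fltl}{\textrm{\textit{f}LTL}\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\operatorname{\mathsf{X}}}
\newcommand{\F}{\operatorname{\mathsf{F}}}
\newcommand{\G}{\operatorname{\mathsf{G}}}
\newcommand{\U}[1]{\mathrel{\mathsf{U}^{\ge #1}}}
\newcommand{\Uhalf}{\U{\frac12}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\OP}{\mathsf{OP}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\Test}{\mathit{Test}}
\newcommand{\linit}{\ell_{\mathrm{init}}}
\newcommand{\phipath}{\phi_{\mathsf{path}}}
\newcommand{\phitest}{\phi_{\mathsf{test}}}

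\title{A Short Undecidability Proof for\\ Frequency Linear-time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that satisfiability is undecidable for frequency
linear-time temporal logic over infinite words. Besides one LTL formula, it
needs four negated frequency-until formulas, all evaluated at the first position.
\end{abstract}

\section{Introduction}

Bollig, Decker, and Leucker \cite{BDL12} defined \emph{frequency linear-time
temporal logic} (\fltl) by letting the left argument of an until hold at only a
prescribed fraction of the positions. Their erratum \cite{BDL20} proves that
satisfiability is undecidable, repairing the argument of \cite{BDL12} (see also
\cite{BMM14}). It writes out the configurations of a Minsky machine in unary and
compares them by forty frequency-until formulas under a globally operator.

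This note gives a reduction whose correctness rests on one counting identity.
The main observation is that a \emph{negated} frequency until, evaluated once at
the first position, constrains \emph{every} prefix that is followed by a given
letter. One such formula can therefore check all the zero tests on a counter,
and a second one all its decrements. A computation needs no encoding beyond the
sequence of its locations and operations.

\paragraph{Related work.}
The closest proof, and the simplest earlier one that we know, is due to
Bednarczyk and Michaliszyn \cite{BM21}. It concerns a logic on finite words with
an eventually operator and a past-majority operator. We take from it the idea of
spending two positions on each step, so that a counter value becomes a deviation
from frequency~$\frac12$. That proof tests for exact equality at every step. As
its logic has no next operator, it also uses counting to pair up positions, copy
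labels, and link consecutive steps. Remark~\ref{rem:comparison} describes what
we save beyond having a next operator. We do not reprove their result for that
logic.

Laroussinie, Meyer, and Petonnet \cite[Theorem~4.12]{LMP13} express
non-termination, as we do, by the absence of a prefix that exhibits a counting
error. Their logic, a counting extension of CTL, has differences of counts built
in. An earlier undecidability result based on ratios of letters concerns
intersections of availability languages \cite{HMO10}. The only result that we use
without proof is the undecidability of halting for two-counter machines
\cite{Minsky67}.

\paragraph{Outline.}
Section~\ref{sec:logic} defines the logic and states the theorem. The reduction
is given in Section~\ref{sec:reduction} and verified in
Section~\ref{sec:correctness}.

\section{Frequency Linear-Time Temporal Logic}
\label{sec:logic}

\paragraph{Preliminaries.}
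Alphabets are finite and nonempty, and $\Sigma^\omega$ is the set of infinite
words over an alphabet $\Sigma$. Positions are numbered by
$\N=\{0,1,2,\ldots\}$. If $w=a_0a_1\ldots$, then $w|^i$ stands for
$a_ia_{i+1}\ldots$

\paragraph{The Logic.}
The \fltl formulas over $\Sigma$ are generated by the grammar
\[
\phi ::= a \mid \neg\phi \mid \phi\wedge\phi \mid \X\phi \mid \phi\U{r}\phi
\qquad (a\in\Sigma,\ r\in\mathbb{Q}\cap[0,1])\,.
\]
Negation and conjunction have their usual meaning. For
$w=a_0a_1\ldots\in\Sigma^\omega$, the other cases are
\[
\begin{array}{lcl}
w\models a &\text{iff}& a_0=a\,,\\[0.5ex]
w\models \X\phi &\text{iff}& w|^1\models\phi\,,\\[0.5ex]
w\models \phi\U{r}\psi &\text{iff}& \text{for some } j\in\N,\ \
  w|^j\models\psi \text{ and } \bigl|\{i<j : w|^i\models\phi\}\bigr|\ge r\cdot j\,.
\end{array}
\]
If $w\models\phi$, then $w$ is a \emph{model} of $\phi$. LTL is the fragment in
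which every frequency is $r=1$. The remaining Boolean connectives are derived as
usual, an empty disjunction being false. A set $A\subseteq\Sigma$ doubles as the
formula $\bigvee_{a\in A}a$. We put $\F\phi=\Sigma\U{1}\phi$ and
$\G\phi=\neg\F\neg\phi$.

The first sentence of the following theorem is Theorem~1 of \cite{BDL20}. The
second records the shape of the formulas that we construct.

\begin{theorem}\label{thm:main}
No algorithm decides, for a given alphabet $\Sigma$ and \fltl formula $\phi$ over
$\Sigma$, whether $\phi$ has a model in $\Sigma^\omega$. This remains true if
$\phi$ is the conjunction of an LTL formula and four formulas of the form
$\neg(A\Uhalf a)$ with $A\subseteq\Sigma$ and $a\in\Sigma$.
\end{theorem}

\section{Reduction from Non-Termination to \fltl Satisfiability}
\label{sec:reduction}

\subsection{Minsky Machines}

A \emph{Minsky machine} $\M$ has two counters, numbered $1$ and $2$, a finite set
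$\Loc$ of locations, and an initial location $\linit$. Each location $\ell$
carries exactly one instruction. We record the instructions as a set of
transitions $T\subseteq\Loc\times\OP\times\Loc$, where
$\OP=\{\inc_c,\dec_c,\zero_c : c\in\{1,2\}\}$:
\begin{itemize}
\item ``increment counter $c$ and go to $\ell'$'' gives the transition
  $(\ell,\inc_c,\ell')$;
\item ``if counter $c$ is positive, decrement it and go to $\ell'$, else go to
  $\ell''$'' gives the transitions $(\ell,\dec_c,\ell')$ and
  $(\ell,\zero_c,\ell'')$;
\item ``halt'' gives no transition.
\end{itemize}
Let $\Test_c$ be the set of locations with an instruction of the second kind for
counter $c$.

A \emph{path} is an infinite word
\begin{equation}\label{eq:path}
w=\ell_0\,\alpha_0\,\ell_1\,\alpha_1\,\ell_2\,\alpha_2\ldots
\end{equation}
with $\ell_0=\linit$ and $(\ell_n,\alpha_n,\ell_{n+1})\in T$ for all $n\in\N$.
Along a path, the value of counter $c$ after $n$ steps is the integer
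\[
v_c(n)=|\{i<n:\alpha_i=\inc_c\}|-|\{i<n:\alpha_i=\dec_c\}|\,.
\]
A path is an \emph{infinite computation} if it takes the correct branch at every
test, that is, if for all $n\in\N$ and $c\in\{1,2\}$,
\begin{equation}\label{eq:tests}
\alpha_n=\zero_c \text{ implies } v_c(n)\le 0\,,
\qquad\text{and}\qquad
\alpha_n=\dec_c \text{ implies } v_c(n)>0\,.
\end{equation}
(By the second condition, no value is then negative, so the first one amounts to
$v_c(n)=0$.) Thus $\M$ has an infinite computation iff it does not halt when
started in $\linit$ with both counters at zero. By Minsky's theorem
\cite[Section~14.1]{Minsky67}, this property of $\M$ is undecidable. Starting from
zero is no restriction, since an input can be loaded by initial increments.

\subsection{From a Machine to a Formula}

Given $\M$, we work over the disjoint union $\Sigma=\Loc\cup\OP$. We build a
formula $\phipath\wedge\phitest$ whose models are the infinite computations
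themselves.

\paragraph{Idea of the Reduction.}
For each counter $c$, split the alphabet into
\[
A_c=(\Loc\setminus\Test_c)\cup\{\inc_c,\zero_c\}
\qquad\text{and}\qquad
B_c=\Sigma\setminus A_c\,.
\]
Think of a letter of $A_c$ as adding $\frac12$ to the counter, and of a letter of
$B_c$ as subtracting $\frac12$ (see Figure~\ref{fig:example}). A test of counter
$c$ then proceeds in two halves. Its location subtracts $\frac12$. Its operation
either completes the decrement ($\dec_c$) or undoes it ($\zero_c$). Between the
two halves, the sign of the sum tells which branch is correct, and this sign is
given by which of $A_c$ and $B_c$ holds the majority so far.

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccccccccc}
\text{letter} & p&\inc_1&q&\inc_2&s&\dec_1&s&\zero_1&p&\ldots\\\hline
\text{class} & A_1&A_1&A_1&B_1&B_1&B_1&B_1&A_1&A_1&\ldots\\
\text{sum before the letter} &
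0&\frac12&1&\frac32&1&\frac12&0&-\frac12&0&\ldots\\
\text{value of counter 1} & 0&&1&&1&&0&&0&\ldots
\end{array}
\]
\caption{A computation as seen by counter 1, where $\Test_1=\{s\}$}
\label{fig:example}
\end{figure}

The precise statement, proved in Section~\ref{sec:counting}, is as follows.

\begin{lemma}\label{lem:count}
Let $w$ be a path as in \eqref{eq:path}, and suppose that $\ell_n\in\Test_c$.
Of the $2n+1$ letters preceding $\alpha_n$, exactly $n+v_c(n)$ belong to $A_c$.
\end{lemma}

\paragraph{The Formula $\phipath$.}
The control flow is described by the LTL formula
\[
\phipath=\linit\wedge\G\bigwedge_{\ell\in\Loc}
\Bigl(\ell\Longrightarrow\bigvee_{(\ell,\alpha,\ell')\in T}\X(\alpha\wedge\X\ell')\Bigr)\,.
\]
It says that the word starts with $\linit$ and that each occurrence of a location
forms a transition with the next two letters. Hence its models are exactly the
paths.

\paragraph{The Formula $\phitest$.}
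Wrong branches are forbidden by
\[
\phitest=\bigwedge_{c\in\{1,2\}}
\Bigl(\neg\bigl(A_c\Uhalf\zero_c\bigr)\wedge\neg\bigl(B_c\Uhalf\dec_c\bigr)\Bigr)\,.
\]

\begin{remark}\label{rem:comparison}
A frequency until may choose any position satisfying its right argument. In
\cite{BDL20}, this freedom is an obstacle. It is removed by aiming each frequency
constraint at a unique position near the end of the encoding, and individual steps
are then recovered by a backward induction. Mirroring the construction of
\cite{BM21} to obtain an \fltl formula would likewise call for an end marker, with
a reversed computation and equality tests under $\G$. Negation turns the same
freedom into the quantification over all tests that we need, so the end marker,
the reversal, and the nesting all disappear. Equality tests disappear as well,
because we count on prefixes of odd length, where no tie is possible.
\end{remark}

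The formula $\phipath\wedge\phitest$ is computable from $\M$ and has the shape
required in Theorem~\ref{thm:main}. The theorem therefore follows from the next
lemma.

\begin{lemma}\label{lem:correct}
A word $w\in\Sigma^\omega$ satisfies $\phipath\wedge\phitest$ iff it is an
infinite computation of $\M$.
\end{lemma}

\section{Correctness of the Reduction (Proofs of Lemmas~\ref{lem:count} and~\ref{lem:correct})}
\label{sec:correctness}

\subsection{Prefixes Store the Counters}
\label{sec:counting}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
On a path, $\ell_i\in\Test_c$ iff $\alpha_i\in\{\dec_c,\zero_c\}$. This leaves four
possibilities for a pair $\ell_i\alpha_i$:
\[
\begin{array}{l|cc|c}
\alpha_i & \ell_i\in A_c & \alpha_i\in A_c & v_c(i+1)-v_c(i)\\\hline
\inc_c & \text{yes}&\text{yes}&+1\\
\dec_c & \text{no}&\text{no}&-1\\
\zero_c & \text{no}&\text{yes}&0\\
\text{an operation on the other counter} & \text{yes}&\text{no}&0
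\end{array}
\]
In every row, the pair contains $1+v_c(i+1)-v_c(i)$ letters of $A_c$. Summing over
$i<n$ gives $n+v_c(n)$. The one remaining letter, $\ell_n\in\Test_c$, is not in
$A_c$.
\end{proof}

\subsection{The Models are the Computations}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Since $\phipath$ defines the set of paths, we may assume that $w$ is a path as in
\eqref{eq:path}. The letters $\zero_c$ and $\dec_c$ occur only at positions $2n+1$
with $\ell_n\in\Test_c$. By Lemma~\ref{lem:count}, such a position is preceded by
$n+v_c(n)$ letters of $A_c$, and hence by $n+1-v_c(n)$ letters of $B_c$. As
$v_c(n)$ is an integer, the first number is at least $\frac12(2n+1)$ iff
$v_c(n)>0$, and the second is at least $\frac12(2n+1)$ iff $v_c(n)\le0$. Therefore,
\[
\begin{array}{lcl}
w\models A_c\Uhalf\zero_c &\text{iff}&
  \alpha_n=\zero_c \text{ and } v_c(n)>0 \text{ for some } n\,,\\[0.5ex]
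w\models B_c\Uhalf\dec_c &\text{iff}&
  \alpha_n=\dec_c \text{ and } v_c(n)\le0 \text{ for some } n\,.
\end{array}
\]
The right-hand sides are exactly the violations of \eqref{eq:tests}. So
$w\models\phitest$ iff $w$ is an infinite computation.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The reduction in \cite{BDL20} starts from reachability, whereas ours starts from
non-termination. Lemma~\ref{lem:correct} also yields a reduction from halting. Let
$H$ be the set of halting locations of $\M$, and obtain $\M'$ by giving each
$\ell\in H$ the instruction ``increment counter $1$ and go to $\ell$''. Then $\M$
halts iff the formula for $\M'$, conjoined with $\F H$, has a model. Consequently,
neither \fltl satisfiability nor its complement is recursively enumerable.
\end{remark}

\end{document}
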